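# Nonparametric Identification of Markov Responses to Observed Aggregate Shocks from Two Panel Waves and a Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short panel records behavior at only a few values of an aggregate shock. Methods that combine it with a time series use a parametric model to reach the other values. We show that identification does not require such a model. Individuals have an observed Markov state. Its transition density, which is bounded above and away from zero, and the conditional mean of an outcome depend continuously on the current shock and are otherwise unknown. The shock is observed and has full conditional support. The data are two panel waves and a long series of the shock and the average outcome. For a Baire-generic model on any state space, these data almost surely identify the transition law and the outcome function at every value of the shock. The same holds for every smooth scalar reflected diffusion whose drift loads linearly and positively on the shock, with any nonconstant outcome. Under analyticity, minimality and spectral regularity conditions, we give an exact criterion for identification. With finitely many individual states and uniform rank conditions, we obtain the minimax rate of estimation.

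## 1 Introduction

Economists often have detailed micro data for a few periods and aggregate data for many. Hahn, Kuersteiner and Mazzocco (2020) show that both are generally needed when agents face aggregate shocks, and they ask which assumptions and data make consistent estimation possible. Hahn, Kuersteiner and Mazzocco (2016, henceforth HKM) supply the limit theory for the combined sample. Their framework has a finite dimensional parameter, and it assumes that the estimating equations of the two samples have a unique joint solution.

The parametric model appears indispensable. A panel collected in a boom contains no observation of individual behavior in a recession. An aggregate series covers recessions, but it does not say who adjusted. We show that the two sources together can nevertheless determine individual behavior at every value of the shock, with no functional form.

We maintain three substantive restrictions. The individual state is observed and Markov. Behavior depends on aggregate conditions only through the current shock. The shock is observed and has full support given the past. We also assume that transition densities are bounded above and away from zero and that behavior is continuous in the shock.

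Our first contribution is an identification theory for this model. Two waves reveal one transition operator $P$, the one in force at the date of the panel. Suppose that transitions are analytic in the shock, that the model has no redundant directions, and that $P$ is spectrally regular. We prove that, almost surely, the whole model is identified if and only if every eigenspace of $P$ is one dimensional (Theorem 2). For a nonparametric class of scalar diffusions we verify all these conditions, so that no completeness assumption remains (Theorem 3). On an arbitrary state space, identification is generic (Theorem 4). With infinitely many states, no finite number of unlinked cross-sections can replace the two waves (Theorem 5).

Our second contribution concerns estimation. Identified models can be estimated consistently within any compact class (Theorem 6). Suppose there are finitely many individual states, dependence on a $d$-dimensional shock is Hölder of order $s$, and uniform rank conditions hold. The minimax rate is then
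$$n^{-1/2}+\tau^{-s/(2s+d)},$$
where $n$ is the number of individuals and $\tau$ the length of the series (Theorem 7). The second term is the rate of a $d$-dimensional regression, although the aggregate depends on the infinite history of shocks. The shocks need not be stationary.

The closest work in economics is Almuzara, Arellano, Blundell and Bonhomme (2025). They identify nonlinear income processes with macro shocks and allow for latent individual states, which we do not. They use a time series of panels, so that micro data are observed across the range of aggregate conditions. Ablay, Xu and Wang (2026) also let the number of waves grow. Liu and Plagborg-Møller (2023) and Liu, Plagborg-Møller and Tan (2026) combine micro and macro data through parametric structural models.

Stoker (1984) showed that an aggregate relation determines the micro relation when the cross-sectional distributions form a known complete family. Our reachability condition is his completeness condition, but here the distributions are unknown at all dates outside the panel. Lee, Judge and Zellner (1970) and Bernstein and Sheldon (2016) estimate Markov chains from aggregate counts for all states. Gourieroux and Jasiak (2020) study parametric chains with partially observed shares. We observe a single average.

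Our methods draw on realization theory. A minimal finite dimensional bilinear or state-affine system is determined by its input-output map up to a change of basis (Isidori 1973, Fliess 1974, Sontag 1979). Hsu, Kakade and Zhang (2012) and Sattar, Jedra, Fazel and Dean (2025) give related statistical results, and our Lemma 3 is a perturbation bound of that kind. Burgarth and Yuasa (2012) use side information to narrow the choice of basis in quantum systems. In our problem the basis is the object of interest, since it says which individuals respond. To our knowledge, it is new that a single observed transition can fix it, including on infinite state spaces.

Section 2 describes an example and Section 3 the general model. Section 4 contains the identification results and Section 5 treats estimation. Proofs are in the Appendix.

## 2 Firm Productivity over the Business Cycle

In the application of HKM, firm productivity is the sum of two linear autoregressions. Consider a nonlinear counterpart. Log productivity lies in $[0,1]$. During a period with aggregate shock $v\in[0,1]$ it follows
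$$dx_r=\big(b(x_r)+v\,\beta(x_r)\big)\,dr+\sigma(x_r)\,dW_r,\qquad 0\le r\le 1, \tag{1}$$
with reflection at the endpoints. The function $\beta>0$ measures a firm's exposure to the cycle. A firm that starts the period at $x$ has expected output $g_v(x)$. The econometrician does not know $b,\beta,\sigma$ or $g$, and does not know that (1) holds.

Suppose firms are surveyed before and after one period in which the shock equals $a$. The survey reveals the initial distribution $\mu_0$, the transition operator $P$ of that period, and $g_a$. The time series reveals mean output as a function of the history of shocks. There are two ways to put these together.

First, take any history, which leaves behind an unknown distribution $\mu$, and continue it with a run of shocks equal to $a$. Mean output along the run is $\mu g_a,\ \mu Pg_a,\ \mu P^2g_a,\dots$. The functions $P^jg_a$ are known from the survey, so the time series measures a sequence of known moments of $\mu$.

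Second, continue the history that preceded the survey with $j$ shocks equal to $a$, and then with a shock $v$. Mean output is $\mu_0P^jg_v$. The distributions $\mu_0P^j$ are known, so the time series measures a sequence of known averages of $g_v$.

Neither run has to occur exactly, because mean output is continuous in the history. The question is whether the resulting moments are rich enough. Theorem 3 shows that in this example they are, with probability one, whenever output is not constant across firms.

## 3 Model and Probability Space

Individual states lie in a standard Borel space $X$ with a reference probability measure $\lambda$. Let $H=L^2(\lambda)$ and assume $\dim H\ge2$. If $X$ is finite, $\lambda$ is uniform. Shocks lie in $V=[0,1]^d$.

For a signed density $\mu$ and a function $f$ we write $\mu f=\int f\mu\,d\lambda$. An operator $Q$ with kernel $q$ acts on functions by $Qf(x)=\int q(x,x')f(x')\lambda(dx')$, and on densities by $(\mu Q)f=\mu(Qf)$. The constant function is $\mathbf 1$, and we also write $\lambda$ for the constant density.

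**Condition 1.** An *economy* is a family $\theta=(q_v,g_v)_{v\in V}$ such that:

i) $q_v$ is a transition density, with operator $Q_v$, and $c\le q_v\le C$ for some constants $0<c<1<C$;

ii) $v\mapsto(q_v,g_v)$ is continuous into $L^2(\lambda\otimes\lambda)\times H$.

When the shock is $v$, an individual in state $x$ has mean outcome $g_v(x)$ and draws the next state from $q_v(x,\cdot)$. We use the norm $\|\theta\|=\sup_v(\|q_v\|_2+\|g_v\|_2)$. For every signed density $\psi$ with $\psi\mathbf 1=0$,
$$\|\psi Q_v\|_1\le(1-c)\|\psi\|_1,\qquad \|\psi Q_v\|_\infty\le C\|\psi\|_1. \tag{2}$$

A history is a sequence $h=(\dots,v_{-2},v_{-1})$. Histories form a compact space in the product topology. For a finite word $w=(v_1,\dots,v_j)$, possibly empty, let $hw$ be $h$ followed by $w$, and let $Q_w=Q_{v_1}\cdots Q_{v_j}$. By (2), the limit
$$\mu(h)=\lim_{j\to\infty}\lambda Q_{v_{-j}}\cdots Q_{v_{-1}}$$
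exists uniformly in $h$, and any initial signed density of mass one gives the same limit. It satisfies $c\le\mu(h)\le C$ and $\mu(hv)=\mu(h)Q_v$. Changing shocks more than $L$ periods back changes $\mu(h)$ by at most $2C(1-c)^{L-1}$.

The average outcome is
$$F(h,v)=\mu(h)g_v.$$
Both $\mu$ and $F$ are continuous. By (2), they are also Lipschitz in $\theta$, uniformly in $(h,v)$, on any class with common constants $c,C$ and a common bound on $\|g_v\|_2$.

The shocks $\nu_t$ and the measured aggregate $Y_t$ are adapted to a filtration $\mathcal F_t$. Put $h_t=(\dots,\nu_{t-2},\nu_{t-1})$. The panel has waves at dates $0$ and $1$, and we abbreviate
$$a=\nu_0,\qquad P=Q_a,\qquad \mu_0=\mu(h_0).$$

**Condition 2.** For constants $c_0>0$ and $\bar\sigma>0$:

i) given $\mathcal F_{t-1}$, the shock $\nu_t$ has a Lebesgue density between $c_0$ and $1/c_0$ on $V$;

ii) $Y_t=F(h_t,\nu_t)+u_t$, where $E[e^{\kappa u_t}\mid\mathcal F_{t-1},\nu_t]\le e^{\kappa^2\bar\sigma^2/2}$ for all real $\kappa$;

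iii) given $\mathcal F_0$, the triples $(x_{i0},y_{i0},x_{i1})$, $i\le n$, are i.i.d., with $x_{i0}\sim\mu_0$. Given also $x_{i0}$, the state $x_{i1}$ has density $q_a(x_{i0},\cdot)$, and $y_{i0}$ has mean $g_a(x_{i0})$ and variance at most $\bar\sigma^2$.

The sample consists of the panel, the shock $a$, and $(\nu_t,Y_t)$ for $-\tau\le t\le-1$. This is the design that HKM call backward asymptotics. The law of the shocks is unknown. It may be nonstationary and may depend on the current distribution of states.

As in HKM, we condition on the realized shocks. An economy $\theta'$ is *equivalent* to $\theta$ if
$$F'=F,\qquad \mu'(h_0)=\mu_0,\qquad Q'_a=P,\qquad g'_a=g_a. \tag{3}$$
Equivalent economies can generate the same distribution of the data given the shocks. We call $\theta$ *identified* if no other economy is equivalent to it. The competing economies are subject only to Condition 1. All further conditions below concern the true economy alone.

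## 4 Identification

### 4.1 Spanning Conditions

We call $\theta$ *reachable* if the densities $\mu(h)$ span a dense subspace of $H$. We call it *observable* if $\mathbf 1$ and the functions $Q_wg_v$ do so. An economy with both properties is *minimal*. The two arguments of Section 2 correspond to the following conditions on what the panel reveals.

**(O)** The functions $\mathbf 1,g_a,Pg_a,P^2g_a,\dots$ span a dense subspace of $H$.

**(E)** The densities $\mu_0,\mu_0P,\mu_0P^2,\dots$ span a dense subspace of $H$.

**Theorem 1.** *Assume Condition 1.*

*i) Under (O), all equivalent economies have the same $\mu(h)$ for every $h$. If $\theta$ is also reachable, it is identified.*

*ii) Under (E), all equivalent economies have the same $Q_wg_v$ for every $w$ and $v$. If $\theta$ is also observable, it is identified.*

**Proof.** In Appendix A.1.

Part (i) recovers the cross-sectional distribution after any history. Part (ii) recovers the expected outcome of each type of individual along any path of shocks. When the outcome is a binary choice, this includes the conditional choice probabilities at aggregate states outside the panel.

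### 4.2 An Exact Criterion

We call $\theta$ *analytic* if $v\mapsto Q_v$ is real analytic in operator norm on the interior of $V$. We call $P$ *regular* if $X$ is finite, or if $P$ is injective and its complex eigenfunctions contain a Riesz basis. Every injective reversible $P$ is regular. We call $P$ *simple* if each of its complex eigenspaces is one dimensional.

**Theorem 2.** *Assume Conditions 1 and 2, and let $\theta$ be analytic and minimal. With probability one, if $P$ is regular, then $\theta$ is identified if and only if $P$ is simple.*

**Proof.** In Appendix A.3.

**Remark 1.** The criterion involves only the operator seen in the panel. Past shocks are what make it sufficient. In a steady state $\mu_0P=\mu_0$, and (E) fails. Random past shocks displace $\mu_0$ along every eigendirection of $P$, and (E) then holds almost surely.

### 4.3 Economies That Are Identified

**Theorem 3.** *Let $X=V=[0,1]$, let $\lambda$ be Lebesgue measure, and let $Q_v$ be generated by (1), where $b,\beta,\sigma\in C^\infty[0,1]$ and $\beta,\sigma>0$. Let $v\mapsto g_v$ be continuous into $H$, with $g_v$ nonconstant for at least one $v$. Under Condition 2, $\theta$ is identified with probability one.*

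**Proof.** In Appendix A.4.

The next result covers multidimensional states and nonreversible dynamics. For fixed $c$ and $C$, the economies form a complete metric space under $\|\cdot\|$.

**Theorem 4.** *Fix $X$, $\lambda$ and $0<c<1<C$. Every economy outside a meagre subset of this space is reachable and satisfies (O) for almost every $a$. Under Condition 2 it is therefore identified with probability one.*

**Proof.** In Appendix A.5.

The proof uses the following example, which we also need in Section 5.

**Example 1.** Let $X=\{1,\dots,K\}$. Let $Q_v$ be the time-one transition matrix of a birth and death process with birth rate $e^{v_1}$ and death rate one, where $v_1$ is the first coordinate of $v$. Let $g_v$ be the indicator of state $1$.

The stationary law is proportional to $e^{v_1x}$. Hence $K$ distinct values of $v_1$ give linearly independent laws, and $\theta$ is reachable. The generator is reversible and tridiagonal, so its eigenvalues are real and distinct and no eigenvector vanishes at state $1$. Thus $g_a$ has a nonzero component along every eigenvector, and (O) holds for every $a$. Since $P\mathbf 1=\mathbf 1$, it follows that
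$$\det[\mathbf 1,g_a,Pg_a,\dots,P^{K-2}g_a]\ne0. \tag{4}$$

### 4.4 What Cannot Be Weakened

In the next theorem, equivalence means agreement of the average outcome after all histories and of everything the stated micro data reveal.

**Theorem 5.** *Assume Condition 1 and let $\theta$ be reachable.*

*i) Replace the panel by $T\ge0$ unlinked cross-sections of $(x_{it},y_{it})$, where $T$ is finite and $T\le\dim H-2$. Then $\theta$ is not identified.*

*ii) Allow competing economies in which $q$ and $g$ depend on $(\nu_{t-1},\nu_t)$. Then no panel with finitely many waves identifies $\theta$.*

**Proof.** In Appendix A.6.

With $K$ states, at least $K-1$ cross-sections are therefore needed to do the work of two linked waves. Part (ii) shows that the timing restriction cannot be dropped. Lagged shocks must act through the individual state.

## 5 Estimation

### 5.1 Consistency

Let $\Theta$ be a class of economies that contains $\theta$, is compact under $\|\cdot\|$, and has common constants $c,C$. Let $\mathcal N\subset\Theta$ be a finite $\varepsilon$-net. For a candidate $\theta'$ put $\bar\mu'_t=\lambda Q'_{\nu_{-\tau}}\cdots Q'_{\nu_{t-1}}$, which is computable from the sample. With $m=\lfloor\tau/2\rfloor$, the first step is least squares on the earlier half of the series:
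$$\tilde\theta\in\arg\min_{\theta'\in\mathcal N}\sum_{-\tau\le t<-m}\big(Y_t-\bar\mu'_tg'_{\nu_t}\big)^2. \tag{5}$$
Objects that belong to $\tilde\theta$ carry a tilde.

The second step uses the panel. Take functions $f_1,f_2,\dots$ that are bounded by one and have dense span in $H$. List the moments $E[f_j(x_{i0})f_k(x_{i1})\mid\mathcal F_0]$ and $E[f_j(x_{i0})y_{i0}\mid\mathcal F_0]$ as $p_1,p_2,\dots$. Let $\hat p_k$ be their sample analogs, and let $\bar p_k(\theta')$ be the values implied by $(\bar\mu'_0,q'_a,g'_a)$. Define
$$\hat\theta\in\arg\min_{\theta'\in\mathcal N}\Big\{\sup|F'-\tilde F|+\sum_k2^{-k}|\hat p_k-\bar p_k(\theta')|\Big\}. \tag{6}$$

**Theorem 6.** *Assume Conditions 1 and 2 and let $\Theta$ be as above. Let $n,\tau\to\infty$, with $\varepsilon\to0$ slowly enough that $\log|\mathcal N|=o(\tau)$. Then $\|\hat\theta-\theta\|\to0$ in probability on any event on which $\theta$ is identified.*

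**Proof.** In Appendix B.2.

### 5.2 The Optimal Rate

Now let $X$ have $K$ elements. We treat $Q_v$ as a stochastic matrix and $\mu(h)$ as a probability row vector, and we use Euclidean norms. Fix $s>0$. Let $\Theta$ consist of the economies for which the entries of $Q_v$ are at least $c/K$, and the entries of $Q_v$ and $g_v$ have Hölder norm of order $s$ at most $C$.

Let $\Theta_{L,\gamma}$ be the subset on which, for every history $h$ and unit vector $f$,
$$\int_{V^L}\big(\mu(hw)f\big)^2dw\ge\gamma,\qquad (f^\top\mathbf 1)^2+\sum_{j=0}^{L-1}\int_{V^{j+1}}(f^\top Q_wg_v)^2\,dw\,dv\ge\gamma. \tag{7}$$
Every minimal economy satisfies (7) for some $L$ and $\gamma>0$. Indeed, finitely many histories and words give the two spans. By (2) the histories can be truncated, and continuity and compactness then give a uniform $\gamma$.

The information in the panel is measured by
$$\Gamma=\min_{\|N\|=1}\big(\|PN-NP\|^2+\|Ng_a\|^2+\|N\mathbf 1\|^2+\|\mu_0N\|^2\big)^{1/2},$$
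where $N$ ranges over real $K\times K$ matrices.

Compute (5) with $\varepsilon=\tau^{-s/(2s+d)}$ and $\log|\mathcal N|=O(\varepsilon^{-d/s})$. Such a net exists by Kolmogorov and Tikhomirov (1961). This step estimates the economy in an unknown basis, and the panel then selects the basis. Let $\hat\mu_0,\hat P,\hat g$ be the cell frequencies, transition frequencies and cell means of the panel. Write $\check\mu$ for $\bar\mu'_0$ evaluated at $\theta'=\tilde\theta$. Solve the linear least squares problem
$$\hat S\in\arg\min_Z\ \|\tilde Q_aZ-Z\hat P\|^2+\|Z\hat g-\tilde g_a\|^2+\|Z\mathbf 1-\mathbf 1\|^2+\|\check\mu Z-\hat\mu_0\|^2, \tag{8}$$
and set
$$\hat Q_v=\hat S^{-1}\tilde Q_v\hat S,\qquad \hat g_v=\hat S^{-1}\tilde g_v.$$
If a cell is empty or $\hat S$ is singular, use $\tilde\theta$. The loss and the rate are
$$\ell(\hat\theta,\theta)^2=\int_V\big(\|\hat Q_v-Q_v\|^2+\|\hat g_v-g_v\|^2\big)dv,\qquad r_{n\tau}=n^{-1/2}+\tau^{-s/(2s+d)}.$$

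**Theorem 7.** *Let $X$ be finite and assume Conditions 1 and 2.*

*i) A minimal economy is identified if and only if $\Gamma>0$.*

*ii) For every $L$, $\gamma>0$ and $\eta>0$ there is a constant $M$ such that the estimator above satisfies*
$$\limsup_{n,\tau\to\infty}\ \sup_{\theta\in\Theta_{L,\gamma}}\Pr\big(\ell(\hat\theta,\theta)>Mr_{n\tau},\ \Gamma\ge\gamma\big)\le\eta.$$
*The bound is uniform over data processes that satisfy Condition 2 with given constants.*

*iii) Suppose some $\theta_0\in\Theta_{L,2\gamma}$ satisfies the inequalities defining $\Theta$ strictly and has $\Gamma\ge2\gamma$ at every $(h_0,a)$. Let the shocks be i.i.d. uniform, and let the errors in $Y_t$ and $y_{i0}$ be independent $N(0,\bar\sigma^2)$. Then, for some $\kappa>0$,*
$$\liminf_{n,\tau\to\infty}\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta_{L,\gamma}}\Pr\big(\ell(\hat\theta,\theta)\ge\kappa r_{n\tau},\ \Gamma\ge\gamma\big)>0,$$
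*where the infimum is over all estimators.*

**Proof.** In Appendix B.4.

**Remark 2.** Example 1 meets the hypothesis of (iii) for suitable constants. Condition (O) forces $\Gamma>0$ at every $(h_0,a)$, and compactness gives a positive lower bound. The constant $M$ depends on $K$ and $\gamma$ and may be large.

## 6 Summary

Two panel waves and an aggregate time series can identify individual Markov behavior at values of an observed shock that the panel never encountered. Under the conditions of Section 4, functional form is not needed for identification. With finitely many states, a two-step estimator attains the minimax rate.

Several questions remain open. We prove no rate for continuous states and no limiting distribution. We do not treat latent shocks, which HKM allow. Condition 2(i) also excludes aggregate states that are exact functions of the past, such as the capital stock in Krusell and Smith (1998).

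## Appendix

## A Proofs for Section 4

### A.1 Proof of Theorem 1

Let $\theta'$ satisfy (3), and write $a^j$ for the word that repeats $a$ exactly $j$ times.

(i) For every $h$ and $j\ge0$,
$$\mu(h)P^jg_a=F(ha^j,a)=F'(ha^j,a)=\mu'(h)P^jg_a.$$
Both densities have mass one, so (O) gives $\mu'(h)=\mu(h)$. It follows that $\mu(h)Q'_v=\mu'(hv)=\mu(h)Q_v$ and $\mu(h)g'_v=\mu(h)g_v$ for all $h$ and $v$. Reachability gives $Q'_v=Q_v$ and $g'_v=g_v$.

(ii) For every $j$, $w$ and $v$,
$$\mu_0P^jQ_wg_v=F(h_0a^jw,v)=F'(h_0a^jw,v)=\mu_0P^jQ'_wg'_v.$$
By (E), $Q'_wg'_v=Q_wg_v$, and in particular $g'_v=g_v$. Applying this to the words $w$ and $uw$, with $u\in V$, shows that $Q'_u$ and $Q_u$ agree on every $Q_wg_v$. They also agree on $\mathbf 1$. Observability gives $Q'_u=Q_u$. ∎

### A.2 Changes of Basis

**Lemma 1.** *Let $N\ne0$ have a bounded real kernel and satisfy $N\mathbf 1=0$. Put $S=I+\epsilon N$. For small $\epsilon\ne0$,*
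$$Q^S_v=S^{-1}Q_vS,\qquad g^S_v=S^{-1}g_v$$
*defines an economy $\theta^S$ with $\mu^S(h)=\mu(h)S$ and $F^S=F$. If $\theta$ is reachable, then $\theta^S\ne\theta$. If $PN=NP$, $Ng_a=0$ and $\mu_0N=0$, then $\theta^S$ is equivalent to $\theta$.*

**Proof.** By the Neumann series, $S^{-1}-I$ has a kernel that is uniformly $O(\epsilon)$. The kernel of $Q^S_v$ is therefore $q_v+O(\epsilon)$ uniformly. It is continuous in $v$, and $Q^S_v\mathbf 1=\mathbf 1$. This gives Condition 1.

Next, $\lambda Q^S_w=(\lambda S^{-1})Q_wS$, and $\lambda S^{-1}$ has mass one. Hence $\mu^S(h)=\mu(h)S$ and $F^S=F$. Reachability implies $\mu(h)N\ne0$ for some $h$, so $\theta^S\neq\theta$. The last claim follows from (3). ∎

### A.3 Proof of Theorem 2

**(a) Past shocks excite any fixed direction.** Fix a complex $\varphi\ne0$ in $H$. We show that
$$\Pr(\mu_0\varphi=0)=0. \tag{9}$$
By reachability, $\mu(h^*)\varphi\ne0$ for some $h^*$. Let $w^*$ consist of the last $L$ shocks of $h^*$. For large $L$, (2) gives $\mu(h)Q_{w^*}\varphi\ne0$ for every $h$.

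Thus, for each $h$, the function $w\mapsto\mu(h)Q_w\varphi$ is continuous on $V^L$, analytic in the interior, and not identically zero. Its zero set is Lebesgue null. Given $\mathcal F_{-L-1}$, the vector $(\nu_{-L},\dots,\nu_{-1})$ has a density. This proves (9).

**(b) Sufficiency.** Fix a nonrandom $a$ for which $P=Q_a$ is regular and simple. Up to scale, $P$ has countably many eigenfunctions $\varphi_k$, with distinct eigenvalues $z_k$. By (9), almost surely $\mu_0\varphi_k\ne0$ for all $k$. We claim that (E) then holds.

Let $\mathcal U=\{f:\mu_0P^jf=0\text{ for all }j\ge0\}$, so that (E) is the statement $\mathcal U=\{0\}$. If $X$ is finite and $\mathcal U\ne\{0\}$, this $P$-invariant space contains a complex eigenvector annihilated by $\mu_0$, a contradiction. This is the eigenvector test of Hautus (1969).

Otherwise, scale the $\varphi_k$ to form a Riesz basis. Expand $f\in\mathcal U$ as $\sum_kf_k\varphi_k$ and put $b_k=f_k\,\mu_0\varphi_k$. Both factors are square summable, so $\sum_k|b_k|<\infty$. Also $\sum_kb_kz_k^j=0$ for all $j\ge0$.

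The function $\sum_kb_k/(\zeta-z_k)$ therefore vanishes for large $|\zeta|$. Since $P$ is compact and injective, the $z_k$ are nonzero and accumulate only at zero. The function is holomorphic on the connected complement of $\{0\}\cup\{z_k\}$, so it vanishes there. Its residues $b_k$ are zero, and $f=0$.

It remains to let $a$ be random. The set $B$ of pairs $(h,a)$ satisfying (E) is Borel, because the distance of a fixed function from the span in (E) is upper semicontinuous in $(h,a)$. Let $A=\{a:\Pr((h_0,a)\in B)=1\}$. We have shown that $A$ contains every $a$ with $Q_a$ regular and simple.

By Condition 2(i), the law of $(h_0,\nu_0)$ is dominated by the product of the law of $h_0$ and Lebesgue measure. Fubini's theorem gives $\Pr(\nu_0\in A,\ (h_0,\nu_0)\notin B)=0$. Theorem 1(ii) now applies.

**(c) Necessity.** Let $P$ be regular, and let $z$ have an eigenspace of dimension at least two. Either $X$ is finite or $z\ne0$, so the left eigenspace has the same dimension. Moreover $z\ne1$, since otherwise some nonzero left eigenvector would have mass zero, contradicting (2).

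Choose a right eigenfunction $\varphi\ne0$ with $\mu_0\varphi=0$, and a left eigenfunction $\psi\ne0$ with $\psi g_a=0$. From $\psi\mathbf 1=\psi P\mathbf 1=z\psi\mathbf 1$ we get $\psi\mathbf 1=0$. Both functions are bounded, because $X$ is finite or because $z\neq0$ and $q_a\le C$.

The operator $N$ with kernel $\varphi(x)\psi(x')$ satisfies
$$PN=zN=NP,\qquad N\mathbf 1=Ng_a=0,\qquad \mu_0N=0.$$
Its real and imaginary parts also commute with $P$ and satisfy the remaining identities, and at least one of them is nonzero. By Lemma 1, $\theta$ is not identified. ∎

### A.4 Proof of Theorem 3

We use the following standard facts about regular scalar diffusions and the parabolic Neumann problem (Itô and McKean 1965, Friedman 1964). For every real $v$, the generator $A_v=\tfrac12\sigma^2\partial^2+(b+v\beta)\partial$ with Neumann boundary conditions is self-adjoint in $L^2(\pi_v)$, where
$$\pi_v(x)\propto\sigma(x)^{-2}\exp\Big(2\int_0^x\frac{b+v\beta}{\sigma^2}\Big).$$
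It has simple eigenvalues and an orthonormal basis of smooth eigenfunctions. The operator $Q_v=e^{A_v}$ has a positive density that is jointly continuous in $(v,x,x')$.

Hence Condition 1 holds, and every $Q_v$ is regular and simple. By Theorem 2, it suffices to prove that $\theta$ is analytic and minimal.

**(a) Analyticity.** Girsanov's theorem gives
$$Q_vf(x)=E_x\big[f(x_1)\exp\big(vZ-\tfrac12v^2\langle Z\rangle\big)\big],\qquad Z=\int_0^1(\beta/\sigma)(x_r)\,dW_r,$$
where the expectation is taken under $v=0$. The quadratic variation $\langle Z\rangle$ is bounded. The exponential therefore has a second moment that is bounded uniformly in $x$ and locally uniformly in complex $v$. Since $q_0$ is bounded, the Cauchy–Schwarz inequality shows that the formula defines a locally bounded, weakly entire family of operators on $H$. Such a family is entire in operator norm.

**(b) Reachability.** The constant history with value $v$ gives the density $\pi_v\propto\pi_0e^{vG}$, where $G(x)=2\int_0^x\beta/\sigma^2$ is strictly increasing. Suppose $\pi_vf=0$ for all $v\in[0,1]$. Differentiating $\int f\pi_0e^{vG}$ at $v=0$ shows that $f\pi_0$ is orthogonal to all polynomials in $G$. These are dense in $H$, so $f=0$.

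**(c) Observability.** Let $\mathcal M$ be the closed span of $\mathbf 1$ and the functions $Q_wg_v$. It is invariant under $Q_v$ for $v\in[0,1]$. If $f\in\mathcal M$ and $\psi\perp\mathcal M$, the entire function $v\mapsto\psi Q_vf$ vanishes on $[0,1]$. Hence $\mathcal M$ is invariant under $Q_v$ for every real $v$.

Each $Q_v$ is compact and self-adjoint in $L^2(\pi_v)$, with simple eigenvalues. So $\mathcal M$ is the closed span of the eigenfunctions of $A_v$ that it contains. Consequently $\mathcal M$ is invariant under $e^{rA_v}$ for all $r\ge0$ and all real $v$. It also contains a smooth nonconstant function $f_*$, because some $g_v$ is nonconstant.

Change coordinates to $z=\int_0^x\beta^{-1}$, which ranges over an interval $[0,\bar z]$. By Itô's formula, $z_r$ is the two-sided reflection of
$$z_0+vr+\int_0^r\tilde b\,dr'+\int_0^r\tilde\sigma\,dW,$$
where $\tilde b$ and $\tilde\sigma$ are bounded uniformly in $v$. Fix $\alpha\ne0$ and let $|v|\to\infty$, with $v$ of the same sign as $\alpha$. Both integrals tend to zero in probability, uniformly over $r\le\alpha/v$. The reflection map is Lipschitz in the uniform norm (Kruk, Lehoczky, Ramanan and Shreve 2007). Hence, in probability,
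$$z_{\alpha/v}\to\Lambda_\alpha(z_0)=\min\{\max\{z_0+\alpha,0\},\bar z\}.$$
For continuous $f\in\mathcal M$, dominated convergence gives $e^{(\alpha/v)A_v}f\to f\circ\Lambda_\alpha$ in $H$. So the continuous elements of $\mathcal M$ are closed under composition with every $\Lambda_\alpha$.

Choose an interior point $z_*$ with $f_*'(z_*)\ne0$. For $u\in[0,\bar z]$ and small $\epsilon>0$,
$$\Lambda_{z_*-\bar z+\epsilon}\circ\Lambda_{\bar z-\epsilon}\circ\Lambda_{-u}(z)=z_*+\min\{(z-u)^+,\epsilon\}.$$
Thus $\mathcal M$ contains the function
$$z\mapsto\frac{f_*\big(z_*+\min\{(z-u)^+,\epsilon\}\big)-f_*(z_*)}{f_*(z_*+\epsilon)-f_*(z_*)}.$$
As $\epsilon\to0$, it converges boundedly and pointwise to $1\{z>u\}$. So $\mathcal M$ contains all step functions, and $\mathcal M=H$. ∎

### A.5 Proof of Theorem 4

Take a refining sequence of finite partitions that generates the Borel sets of $X$, and discard null cells. Let $(f_k)$ be dense in $H$, with each $f_k$ constant on the cells of some partition. Let $U_{k,j}$ be the set of economies with two properties:

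- $f_k$ is at distance less than $1/j$ from the span of the $\mu(h)$;
- $f_k$ is at distance less than $1/j$ from the span in (O), for a set of $a$ of measure greater than $1-1/j$.

Both distances are upper semicontinuous in $\theta$. With Fatou's lemma, this shows that $U_{k,j}$ is open.

To prove that it is dense, take any $\theta$. Average $q_v$ and $g_v$ over the cells of a fine partition on which $f_k$ is constant. The approximation is uniform in $v$, because $V$ is compact. Then mix slightly with the kernel $q\equiv1$, so that the bounds $c$ and $C$ hold strictly. The result $\theta_1$ is an economy on the $K$ cells. Let $\theta_2$ be Example 1 on the same cells, and put $\theta_\epsilon=(1-\epsilon)\theta_1+\epsilon\theta_2$.

For each $a$, the determinant (4) of $\theta_\epsilon$ is a polynomial in $\epsilon$ that is nonzero at $\epsilon=1$. By Fubini's theorem, for almost every $\epsilon$ it is nonzero for almost every $a$. Likewise, the determinant of the stationary laws at $K$ shocks with distinct first coordinates is rational in $\epsilon$ and nonzero at $\epsilon=1$.

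There are thus arbitrarily small $\epsilon$ for which both spans contain every function that is constant on cells, the second for almost every $a$. For such $\epsilon$ we have $\theta_\epsilon\in U_{k,j}$.

The intersection of the $U_{k,j}$ therefore has meagre complement. Its members are reachable and satisfy (O) for almost every $a$. Since $\nu_0$ has a density, Theorem 1(i) completes the proof. ∎

### A.6 Proof of Theorem 5

(i) A cross-section at date $t$ reveals $\mu(h_t)$ and $g_{\nu_t}$. Because $\dim H\ge T+2$, there are bounded nonzero $\varphi$ and $\psi$ with $\psi\mathbf 1=0$ and with $\mu(h_t)\varphi=\psi g_{\nu_t}=0$ at all $T$ dates. Apply Lemma 1 to the kernel $\varphi(x)\psi(x')$. The economy $\theta^S\ne\theta$ has the same $F$, and the same $\mu(h_t)$ and $g_{\nu_t}$ at those dates.

(ii) Take a bounded $\psi\ne0$ with $\psi\mathbf 1=0$, and let $N$ have kernel $\psi(x')$. Let $\chi\not\equiv0$ be continuous on $V$ and vanish at the finitely many shocks realized from the date before the first wave through the last wave. Put $S_v=I+\epsilon\chi(v)N$. With $v^-$ denoting the lagged shock, define
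$$Q'_{v^-,v}=S_{v^-}^{-1}Q_vS_v,\qquad g'_{v^-,v}=S_{v^-}^{-1}g_v.$$
For small $\epsilon$, the kernels are transition densities that are bounded above and away from zero. After a history $h$ ending in $v^-$, the distribution is $\mu(h)S_{v^-}=\mu(h)+\epsilon\chi(v^-)\psi$. The average outcome is unchanged after every history, and so is everything at the panel dates. The distributions differ whenever $\chi(v^-)\ne0$. ∎

## B Proofs for Section 5

Below, $M$ denotes a constant that may change from line to line. It depends only on the fixed constants in the statement being proved.

### B.1 The First Step

Define
$$D_L(h,\theta')=\sum_{j=0}^L\int_{V^{j+1}}(F'-F)^2(hw,v)\,dw\,dv.$$

**Lemma 2.** *Assume Conditions 1 and 2, and let $\Theta$ and $\tilde\theta$ be as in Section 5.1. Fix $L$ and $\eta>0$. For $\tau\ge4L+4$, with probability at least $1-\eta$,*
$$\min_hD_L(h,\tilde\theta)\le M\Big(\varepsilon^2+\frac{1+\log|\mathcal N|}{\tau}\Big).$$

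**Proof.** Sums run over $-\tau\le t<-m$. Put $\omega=1+\log|\mathcal N|$. For $\theta'\in\mathcal N$ let
$$\Delta_t=(F'-F)(h_t,\nu_t),\qquad \bar\Delta_t=\bar\mu'_tg'_{\nu_t}-F(h_t,\nu_t).$$
By (2), $\sum(\Delta_t-\bar\Delta_t)^2\le M$.

Condition 2(ii) implies that $\exp\big(\kappa\sum u_t\bar\Delta_t-\tfrac12\kappa^2\bar\sigma^2\sum\bar\Delta_t^2\big)$ has mean at most one. Take $\kappa=\pm1/(2\bar\sigma^2)$, and apply Markov's inequality and a union bound. With probability at least $1-\eta/2$,
$$\Big|\sum u_t\bar\Delta_t\Big|\le\tfrac14\sum\bar\Delta_t^2+M\omega\qquad\text{for all }\theta'\in\mathcal N.$$
The criterion (5) equals $\sum u_t^2+\sum\bar\Delta_t^2-2\sum u_t\bar\Delta_t$. Comparing $\tilde\theta$ with a net point within $\varepsilon$ of $\theta$ gives
$$\sum\Delta_t(\tilde\theta)^2\le M(\tau\varepsilon^2+\omega). \tag{10}$$

Next let $\xi_t\in[0,\bar\xi]$ be adapted to a filtration $\mathcal G_t$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable
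$$\exp\Big(\bar\xi^{-1}\sum\big(\tfrac12E[\xi_t\mid\mathcal G_{t-1}]-\xi_t\big)\Big)$$
has mean at most one. Apply this to $\xi_t=E[\Delta_t^2\mid\mathcal F_{t-j}]$ and $\mathcal G_t=\mathcal F_{t-j}$, for $j=0,\dots,L$ and each $\theta'\in\mathcal N$. A union bound and iteration in $j$ show that, with probability at least $1-\eta/2$,
$$\sum E[\Delta_t^2\mid\mathcal F_{t-j-1}]\le M\Big(\sum\Delta_t^2+\omega\Big)\qquad\text{for all }j\le L,\ \theta'\in\mathcal N. \tag{11}$$

By Condition 2(i), the $t$-th term on the left is at least
$$c_0^{j+1}\int_{V^{j+1}}(F'-F)^2(h_{t-j}w,v)\,dw\,dv.$$
Sum over $j$, evaluate (11) at $\tilde\theta$, and use (10). This bounds $\sum_{-\tau\le t<-m-L}D_L(h_t,\tilde\theta)$ by $M(\tau\varepsilon^2+\omega)$. The sum has at least $\tau/4$ terms. ∎

### B.2 Proof of Theorem 6

Fix $\kappa>0$ and let $\Theta_\kappa=\{\theta'\in\Theta:\sup|F'-F|\ge\kappa\}$, which is compact. By (2), we can choose $L$ so that shocks more than $L$ periods back change $F'-F$ by at most $\kappa/2$, for all $\theta'\in\Theta$.

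For every $h$ and $\theta'\in\Theta_\kappa$ there is then $(w,v)\in V^{L+1}$ with $|F'-F|(hw,v)\ge\kappa/2$. By continuity $D_L(h,\theta')>0$, and by compactness it is bounded away from zero. Lemma 2 gives $\sup|\tilde F-F|\to0$ in probability.

Let $p_k(\theta')$ be the moments implied by $(\mu'(h_0),q'_a,g'_a)$. Condition 2(iii) gives $E\sum_k2^{-k}|\hat p_k-p_k(\theta)|=O(n^{-1/2})$. By (2), $\bar p_k-p_k\to0$ uniformly in $k$ and $\theta'$. The criterion (6) therefore converges in probability, uniformly on $\Theta$, to
$$\sup|F'-F|+\sum_k2^{-k}|p_k(\theta')-p_k(\theta)|.$$

This limit is Lipschitz in $\theta'$. The moments determine $\mu_0(x)q_a(x,x')$ and $\mu_0(x)g_a(x)$, and $\mu_0\ge c$. So the limit vanishes exactly at the economies satisfying (3). If $\theta$ is identified, compactness makes the limit bounded away from zero outside any neighborhood of $\theta$. Since $\varepsilon\to0$, its value at $\hat\theta$ tends to zero in probability. ∎

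### B.3 Stability up to a Change of Basis

**Lemma 3.** *Let $X$ be finite, let $\theta$ satisfy (7), and let $\tilde\theta$ be any economy. Suppose $\|g_v\|$ and $\|\tilde g_v\|$ are bounded by a fixed constant. There is $\delta_0>0$ with the following property. If $D_{2L}(h,\tilde\theta)\le\delta^2\le\delta_0^2$ for some $h$, then some matrix $S$ satisfies $S\mathbf 1=\mathbf 1$, $\|S\|+\|S^{-1}\|\le M$, and*
$$\int_V\rho(v)^2dv\le M\delta^2,\qquad\text{where }\rho(v)=\|\tilde Q_vS-SQ_v\|+\|\tilde g_v-Sg_v\|.$$

**Proof.** Define $R:\mathbb R^K\to L^2(V^L)$ by $(Rf)(w)=\mu(hw)f$. Let $\mathcal I$ be the disjoint union of a point $*$ of mass one and the cubes $V^{j+1}$, $0\le j<L$. Put $o(*)=\mathbf 1$ and $o(w,v)=Q_wg_v$. Define $O:L^2(\mathcal I)\to\mathbb R^K$ by $O\phi=\int o\,\phi$. Define $\tilde R$ and $\tilde O$ in the same way from $\tilde\theta$. All four operators have norm at most $M$. By (7), the $K$-th singular values of $R$ and $O$ are at least $\sqrt\gamma$.

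The kernels of $RO$ and $RQ_uO$, and the function $Rg_v$, consist of the constant one and of values of $F$ at words of length at most $2L$ following $h$. Hilbert–Schmidt norms dominate operator norms, so
$$\|\tilde R\tilde O-RO\|\le\delta,\qquad \int_V\|\tilde R\tilde Q_u\tilde O-RQ_uO\|^2du\le\delta^2,\qquad \int_V\|\tilde R\tilde g_v-Rg_v\|^2dv\le\delta^2. \tag{12}$$
For $\delta\le\gamma/2$, the $K$-th singular value of $\tilde R\tilde O$ is at least $\gamma/2$. That of $\tilde R$ is then at least $1/M$.

Let $O^\dagger$ be the Moore–Penrose inverse of $O$, and let $e_*$ be the indicator of $*$. Put
$$O^-=O^\dagger+(e_*-O^\dagger\mathbf 1)\mathbf 1^\top/K,\qquad S=\tilde OO^-.$$
Then $OO^-=I$, $O^-\mathbf 1=e_*$ and $\|O^-\|\le M$. Hence $S\mathbf 1=\mathbf 1$ and $\|S\|\le M$. Also $\tilde RS-R=(\tilde R\tilde O-RO)O^-$ has norm at most $M\delta$, which gives $\|S^{-1}\|\le M$ for small $\delta$. Finally,
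$$\tilde R(\tilde Q_uS-SQ_u)=(\tilde R\tilde Q_u\tilde O-RQ_uO)O^-+(R-\tilde RS)Q_u,$$
$$\tilde R(\tilde g_v-Sg_v)=(\tilde R\tilde g_v-Rg_v)+(R-\tilde RS)g_v.$$
The claim follows from (12) and the lower bound for $\tilde R$. ∎

### B.4 Proof of Theorem 7

**(i)** If $\Gamma=0$, Lemma 1 gives a distinct equivalent economy.

Conversely, let $\theta'$ be equivalent to $\theta$. Lemma 3 with $\delta=0$, together with continuity, gives $S$ with $S\mathbf 1=\mathbf 1$, $Q'_vS=SQ_v$ and $g'_v=Sg_v$ for all $v$. Letting words grow in $\lambda Q'_wS=\lambda SQ_w$ gives $\mu'(h)S=\mu(h)$. By (3), the matrix $N=S-I$ makes all four terms in $\Gamma$ vanish. If $\Gamma>0$, then $S=I$ and $\theta'=\theta$.

**(ii)** Stochastic orders below are uniform over $\Theta_{L,\gamma}$ and over the data processes. With our choice of net, Lemma 2 gives $\min_hD_{2L}(h,\tilde\theta)\le M\varepsilon^2$ on an event in $\mathcal F_{-m-1}$ whose probability can be made arbitrarily close to one. We work on this event. For large $\tau$, Lemma 3 provides $S$ and $\rho$. They depend only on $\theta$ and $\tilde\theta$, and $\int\rho^2\le M\varepsilon^2$.

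The shocks $\nu_{-m},\dots,\nu_0$ were not used in (5). Given $\mathcal F_{-m-1}$, each has density at most $1/c_0$. Hence
$$E[\rho(\nu_{-j})\mid\mathcal F_{-m-1}]\le M\varepsilon,\qquad 0\le j\le m. \tag{13}$$

Let $\check\mu_t$ be $\bar\mu'_t$ evaluated at $\tilde\theta$, so that $\check\mu_0=\check\mu$. Put $e_t=\check\mu_tS-\mu(h_t)$. Then $e_t\mathbf 1=0$ and
$$e_{t+1}=e_tQ_{\nu_t}+\check\mu_t(\tilde Q_{\nu_t}S-SQ_{\nu_t}).$$
By (2),
$$\|e_0\|\le M(1-c)^m+M\sum_{j=1}^m(1-c)^{j-1}\rho(\nu_{-j}).$$
With (13), this gives $\rho(a)+\|\check\mu S-\mu_0\|=O_p(\varepsilon)$. Every cell has probability at least $c/K$, so $\hat\mu_0$, $\hat P$ and $\hat g$ have errors $O_p(n^{-1/2})$. The residual vector in (8) at $Z=S$ is therefore $O_p(r_{n\tau})$.

That residual is affine in $Z$. Its linear part, evaluated at $SN$, equals
$$\big(S(PN-NP),\ SNg_a,\ SN\mathbf 1,\ \mu_0N\big)+O_p(r_{n\tau})\|N\|$$
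uniformly in $N$. On $\{\Gamma\ge\gamma\}$, the smallest singular value of the linear part is thus at least $1/M$, outside an event of vanishing probability. The residual at $\hat S$ is no larger than the residual at $S$. It follows that $\|\hat S-S\|=O_p(r_{n\tau})$ and $\|\hat S^{-1}\|=O_p(1)$.

Finally, $\hat Q_v-Q_v=\hat S^{-1}(\tilde Q_v\hat S-\hat SQ_v)$ and $\hat g_v-g_v=\hat S^{-1}(\tilde g_v-\hat Sg_v)$. Both are bounded by $M\|\hat S^{-1}\|\big(\rho(v)+\|\hat S-S\|\big)$. Integrating their squares over $v$ proves (ii).

**(iii)** The quantities in (7) and $\Gamma$ are continuous in $\theta$, uniformly in the history and the shock. Every economy sufficiently close to $\theta_0$ in Hölder norm therefore lies in $\Theta_{L,\gamma}$ and has $\Gamma\ge\gamma$ everywhere. We bound each term of $r_{n\tau}$ separately.

For the first term, fix a row vector $\psi\ne0$ with $\psi\mathbf 1=0$. Apply Lemma 1 to $\theta_0$ with $N=\mathbf 1\psi$ and $\epsilon=\epsilon_0n^{-1/2}$. Since $N^2=0$,
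$$Q_v^S=Q_v+\epsilon\mathbf 1\psi(I-Q_v),\qquad g^S_v=g_v-\epsilon(\psi g_v)\mathbf 1,\qquad \mu^S(h)=\mu(h)+\epsilon\psi.$$
By (2), $\ell(\theta_0^S,\theta_0)\ge\epsilon/M$. The time series has the same law under both economies. Given the aggregate history, each panel observation contributes Kullback–Leibler divergence at most $M\epsilon^2$, because cell probabilities are bounded below and the outcome error is Gaussian. For small $\epsilon_0$, the total variation distance between the two sample laws is at most $1/2$. Le Cam's two-point argument gives a lower bound of order $n^{-1/2}$.

For the second term, divide $V$ into $J=j^d$ cubes of side $1/j$ with lower corners $v_k$, where $j\asymp\tau^{1/(2s+d)}$. Let $\phi\neq0$ be smooth and supported in the interior of the unit cube. For $\omega\in\{0,1\}^J$, obtain $\theta_\omega$ from $\theta_0$ by adding
$$\epsilon_0j^{-s}\sum_k\omega_k\,\phi\big(j(v-v_k)\big)\,\mathbf 1$$
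to $g_v$. This perturbation has Hölder norm $O(\epsilon_0)$.

Suppose $\omega$ and $\omega'$ differ in one coordinate. The divergence between the two time series laws is at most $M\tau\epsilon_0^2j^{-2s-d}\le M\epsilon_0^2$. The conditional laws of the panel agree unless $\nu_0$ falls in the corresponding cube, which has probability $1/J$. For small $\epsilon_0$ and large $\tau$, the total variation distance is at most $1/2$.

By Assouad's lemma (Tsybakov 2009, Theorem 2.12), any estimator $\hat\omega$ has expected Hamming error at least $J/4$ at some $\omega$. The error is at most $J$, so it is at least $J/8$ with probability at least $1/8$. Given $\hat\theta$, let $\theta_{\hat\omega}$ be the nearest vertex in the loss $\ell$. On that event,
$$\ell(\hat\theta,\theta_\omega)\ge\tfrac12\ell(\theta_{\hat\omega},\theta_\omega)\ge j^{-s}/M.$$
The larger of the two terms of $r_{n\tau}$ is at least $r_{n\tau}/2$, which completes the proof. ∎
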